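\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\bf\large Optimal Shrinkage of a Large Dimensional Precision Matrix\\ for General Distributions: the Critical Ratio of Dimension to Sample Size}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when the Frobenius loss of the oracle shrinkage estimator of a precision matrix can be attained from data, as the dimension $p$ and the sample size $n$ grow with $p/n\to c\in(0,\infty)$. The observations need not have independent components or an elliptical law. The only moment condition is uniform integrability of their squared standardized projections. To every such distribution we attach an explicit critical ratio $c^*\le1$. For $c<c^*$ a single estimator, which does not use the distribution, attains the oracle loss for all covariance matrices and all targets. For $c>c^*$ no estimator does so, once the distribution may be perturbed by an asymptotically negligible amount. If the population spectrum is bounded away from zero and infinity, the oracle loss is attained almost surely for every $c$. Our oracle combines nonlinear shrinkage with a target matrix. Independent components with finite variance, and multivariate $t$ laws with more than two degrees of freedom, have $c^*=1$.
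\end{abstract}

\section{Introduction}

Portfolio weights, discriminant rules and minimum variance filters are all computed from the precision matrix $\Sigma^{-1}$. When the number of variables $p$ is small relative to the sample size $n$, the inverse of the sample covariance matrix $S$ estimates it well under very general distributions. When $p/n\to c>0$, this inverse is inconsistent or does not exist. If no structure such as sparsity is available, the usual remedy is shrinkage (Ledoit and Wolf (2004, 2012)).

Bodnar, Gupta and Parolya (2013), henceforth BGP, consider the estimators $\alpha S^{-1}+\beta\Pi_0$ with a given target $\Pi_0$. The intensities that minimize the Frobenius distance to $\Sigma^{-1}$ depend on $\Sigma$. The main result of BGP (their Theorem 3.2, with Corollary 3.1 and Section 4) is that this oracle can be estimated consistently when $c<1$. They assume that the observations are $\Sigma^{1/2}x$, where $x$ has independent and identically distributed (i.i.d.) components with $4+\eps$ moments. They also assume that the spectral distribution of $\Sigma$ converges and is supported in a compact subset of $(0,\infty)$. For $c>1$ they define an oracle based on the Moore--Penrose inverse $S^+$ and leave its estimation open.

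Later work has enlarged the class of estimators. Wang et al.\ (2015) shrink a ridge inverse, Bodnar and Parolya (2024) treat Moore--Penrose and ridge-type inverses, and Bodnar, Derumigny and Parolya (2026) treat polynomials in such inverses. These papers cover $c>1$, for other quadratic losses, and they retain independent components, at least four moments and a bounded spectrum.

There is also recent progress on single functionals of $\Sigma^{-1}$. Hong, Li and Pan (2026) estimate quadratic forms for $p>n$ when the spectrum is bounded and $x$ is log-concave or has i.i.d.\ components with four moments. Chang and Kuchibhotla (2026) allow general distributions with four moments, but need $p\log^2n=o(n)$. In the proportional regime the distribution matters: the bias of $S^{-1}$ changes already for elliptical laws (El Karoui (2010)).

Our aim is to find out what is really needed for the oracle to be attainable. We assume only that the observations are i.i.d.\ and that their squared standardized projections are uniformly integrable. The answer is governed by a number $c^*$, defined in (\ref{cstar}), which compares the dimension of a subspace with the probability that an observation has a non-negligible component in it.
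\begin{itemize}
\item If $c<c^*$, the oracle loss is attained for arbitrary $\Sigma$ (Theorem 4.2, Case I).
\item If $c>c^*$, this is impossible for some asymptotically equivalent distribution, even when that distribution is known (Theorem 4.3).
\item If the spectrum of $\Sigma$ is bounded as in BGP, the oracle loss is attained almost surely for every $c$, including $c=1$ (Theorem 4.2, Case II).
\end{itemize}
The third statement contains the attainability result of BGP. It also shows that their oracle loss for $c>1$ is attainable for every well-conditioned target.

Several ingredients are known. Taking eigenvectors from one part of the sample and eigenvalues from the other is due to Abadir et al.\ (2014) and Lam (2016), who estimate the quadratic forms of $\Sigma$. We need those of $\Sigma^{-1}$. Kong and Valiant (2018) approach such quantities through unbiased estimators of polynomials in $\Sigma$, and they show that some control of the conditioning is necessary. Our polynomials come from a stochastic recursion for the inverse (Agarwal et al.\ (2017)), with averaging (Polyak and Juditsky (1992)) and medians of repetitions (Nemirovsky and Yudin (1983)). The smallest sample eigenvalue has been bounded without fourth moments by Tikhomirov (2015) for independent components, and by Yaskov (2014) and Koltchinskii and Mendelson (2015) for general laws and small enough $c$. What we add is the critical ratio, the matching impossibility result, and a truncation scheme that works without knowledge of the tails.

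Section 2 introduces the model and the critical ratio. Section 3 defines the \textit{oracle} estimator and compares it with earlier oracles. Section 4 contains the \textit{bona fide} estimator and the main theorems. Section 5 summarizes, and all proofs are in the appendix (Section 6).

\section{Assumptions and notations}

Throughout, $n\to\infty$ and $p/n\to c\in(0,\infty)$. All objects may depend on $n$, and we suppress this index.
\begin{itemize}
\item $y_1,\dots,y_n$ are independent copies of a centered vector $y\in\R^p$ with positive definite covariance matrix $\Sigma$. We put $\Omega=\Sigma^{-1}$, $x=\Sigma^{-1/2}y$ and $S=n^{-1}\sum_{i\le n}y_iy_i'$.
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\preceq$ the positive semidefinite order. Projections are orthogonal.
\item The loss is $L(\Pi)=\|\Pi-\Omega\|_F^2$. The target $\Pi_0$ is any nonrandom symmetric matrix.
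\item With $\ell=\log n$, we use the numbers
\[
K=\lceil\sqrt\ell\,\rceil,\quad \eta=K^{-1/2},\quad T=K\eta,\quad R=2\lceil\ell^2\rceil+1,\quad b=\lfloor n/\ell^5\rfloor,\quad m=RK^2b .
\]
For large $n$ we have $m\le3n/\ell^2$.
\item The first $n-m$ observations form the \textit{training sample}. We put $S_0=n^{-1}\sum_{i\le n-m}y_iy_i'$ and let $u_1,\dots,u_p$ be orthonormal eigenvectors of $S_0$, chosen as functions of the training sample.
\end{itemize}
Let $\omega_n(t)=\sup_{|v|=1}\E[(v'x)^2\one\{|v'x|>t\}]$. Our standing assumption is
\begin{description}
\item[(B)] $\lim_{t\to\infty}\limsup_n\omega_n(t)=0$.
\end{description}
Some results also use the following assumption of BGP, whose label we keep.
\begin{description}
\item[(A3)] There are constants $0<h_0\le h_1$ with $h_0I\preceq\Sigma\preceq h_1I$ for all large $n$.
\end{description}
Assumption (B) holds if the projections $v'x$ have bounded moments of some order above two. It cannot simply be dropped. Let $x=\xi g$ with $g$ standard normal and $\xi$ an independent scalar such that $\E\xi^2=1$ and $\Prob(\xi^2\ne1/2)=n^{-2}$. Then a sample with $\Sigma=2I$ is asymptotically indistinguishable from a standard normal sample.

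The \textit{critical ratio} of the sequence of laws of $x$ is
\begin{equation}\label{cstar}
c^*=\inf_{0<\gamma<1}\ \sup_{\eps>0}\ \liminf_{n\to\infty}\ \inf_{\rank P\ge\gamma p}\ \frac{\Prob(|Px|^2>\eps p)}{\rank P/p},
\end{equation}
where $P$ ranges over nonrandom projections. The choice $P=I$ gives $c^*\le1$. Informally, $c<c^*$ says that every large subspace is seen by more observations than it has dimensions. Subspace conditions of a similar kind govern the existence of M-estimators of scatter (Kent and Tyler (1991)).

\begin{proposition}
Let $z\in\R^p$ have i.i.d.\ components from a fixed law with mean $0$ and variance $1$. Let $\xi$ be a scalar with a fixed law, independent of $z$, with $\E\xi^2=1$.
\begin{enumerate}
\item[(i)] For $x=\xi z$, assumption (B) holds and $c^*=\Prob(\xi\ne0)$.
\item[(ii)] Let $\Prob(\xi=\rho^{-1/2})=\rho=1-\Prob(\xi=0)$ and $0<a<1$. If $x$ is obtained by multiplying the last $\lfloor ap\rfloor$ components of $z$ by $\xi$, then (B) holds and $c^*=\min(1,\rho/a)$.
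\item[(iii)] If $\lim_{t\downarrow0}\limsup_n\sup_{|v|=1}\Prob(|v'x|\le t)=0$, then $c^*=1$.
\end{enumerate}
\end{proposition}

Part (i) with $\xi=1$ is the model of BGP with only a finite variance. It also covers the multivariate $t$ law with more than two degrees of freedom. In both cases $c^*=1$. Part (ii) shows that a proper subspace can determine $c^*$.

The formulas of BGP do not extend to this setting. In (i), take $z$ normal, $\xi$ as in (ii), $c<\rho<1$, $\Sigma=I$ and $\Pi_0=I/p$. The oracle loss is zero. The estimator of BGP has trace $(1-p/n)\tr S^{-1}$, which by the inverse Wishart law is asymptotic to $p(1-c)\rho/(\rho-c)$. This exceeds $p$ by a constant factor, so the loss is at least of order $p$.

\section{Optimal shrinkage estimator for the precision matrix}

Consider the linear space of estimators
\[
\mathcal L=\Big\{\sum_{j=1}^pd_ju_ju_j'+\beta\Pi_0:\ d_1,\dots,d_p,\beta\in\R\Big\}.
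\]
It contains $f(S_0)+\beta\Pi_0$ for every function $f$. Put $\Pi_\perp=\Pi_0-\sum_j(u_j'\Pi_0u_j)u_ju_j'$. The matrices $u_ju_j'$ and $\Pi_\perp$ are mutually orthogonal and span $\mathcal L$. Hence the loss is minimized over $\mathcal L$ by the oracle
\begin{equation}\label{oracle}
\Pi^*=\sum_{j=1}^p(u_j'\Omega u_j)\,u_ju_j'+\frac{\tr(\Omega\Pi_\perp)}{\|\Pi_\perp\|_F^2}\,\Pi_\perp ,
\end{equation}
where the last term is omitted if $\Pi_\perp=0$. We now show that $\Pi^*$ is asymptotically at least as good as the usual oracles built from the whole sample.

\subsection{Case I: $c<c^*$ and arbitrary $\Sigma$}

Let $\Lip(f)$ denote the Lipschitz constant of $f:\R\to\R$, and put
\[
\mathcal C_{\rm I}=\{f(S^{-1})+\beta\Pi_0:\ \Lip(f)\le\sqrt\ell,\ \beta\in\R\}.
\]
This class contains $\alpha(S+tI)^{-1}+\beta\Pi_0$ for all $t\ge0$ and $|\alpha|\le\sqrt\ell$.

\begin{theorem}
Assume (B) and $c<c^*$.
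\begin{enumerate}
\item[(i)] There is $\delta>0$ such that $\Prob(S_0\succeq\delta\Sigma)\ge1-e^{-\delta n}$ for all large $n$.
\item[(ii)] $L(\Pi^*)\le\inf_{\Pi\in\mathcal C_{\rm I}}L(\Pi)+o_P(\|\Omega\|_F^2)$.
\end{enumerate}
\end{theorem}

\subsection{Case II: bounded spectrum and arbitrary $c$}

Now $S$ may be singular. Let $P_S$ be the projection onto its kernel. Let $\mathcal C_{\rm II}$ consist of the two families
\begin{align}
&f\big((S+I)^{-1}\big)+\rho P_S+\beta\Pi_0,&&\Lip(f)\le\sqrt\ell,\quad|\rho|\le\sqrt\ell,\quad\beta\in\R,\label{fam1}\\
&\alpha S^++\beta\Pi_0,&&\alpha\in\R,\quad\|\beta\Pi_0\|_2\le\sqrt\ell.\label{fam2}
\end{align}

\begin{theorem}
Under (A3), $L(\Pi^*)\le\inf_{\Pi\in\mathcal C_{\rm II}}L(\Pi)+o(\|\Omega\|_F^2)$, uniformly over all samples. If $c>1$ and $\Pi_0$ is positive definite with bounded condition number, then for large $n$ the family (\ref{fam2}) contains the minimizer of $L(\alpha S^++\beta\Pi_0)$ over $(\alpha,\beta)\in\R^2$.
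\end{theorem}

Under the assumptions of BGP with $c<1$, their oracle intensity $\alpha$ is almost surely bounded, by their Corollary 3.1. The spectrum of $S$ is eventually bounded away from zero, by Theorem 3.1(i). Their oracle therefore eventually belongs to (\ref{fam1}), whatever the target.

\section{Estimation of unknown parameters}

All unknown quantities in (\ref{oracle}) are linear combinations of quadratic forms $u'\Omega u$, where $u$ is determined by the training sample. We estimate these forms from the last $m$ observations, which we divide into blocks of size $b$. Put
\[
M=S_0\ \text{ in Case I},\qquad M=I\ \text{ in Case II}.
\]
If $M$ is singular, all estimates are set to zero.

Fix $u\ne0$. Given sets $E_1,\dots,E_g\subset\R^p$, a \textit{run of length $g$} takes $g$ blocks $B_1,\dots,B_g$ not yet used for this $u$, starts from $z_0=0$, computes
\begin{equation}\label{run}
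z_k=z_{k-1}+\eta M^{-1}\Big(u-\frac1b\sum_{i\in B_k}\one\{y_i\in E_k\}\,y_iy_i'z_{k-1}\Big),\qquad k=1,\dots,g,
\end{equation}
and returns $z_g$. The sets are constructed in stages $g=0,\dots,K-1$. At stage $g$, perform $R$ runs of length $g$, with results $z^{(1)},\dots,z^{(R)}$, and define
\begin{align}
f_g(y)&=\operatorname{median}\{y'z^{(r)}:\ r\le R\},\nonumber\\
E_{g+1}&=\big\{y:\ y'M^{-1}y\le n\ell,\ \ |f_g(y)|\le\ell^{4(g+1)}(u'M^{-1}u)^{1/2}\big\}.\label{sets}
\end{align}
At most $RK^2$ blocks are used. The estimator of $u'\Omega u$ is
\[
\hat q(u)=\frac1K\sum_{g=0}^{K-1}f_g(u).
\]
For a symmetric matrix with spectral decomposition $\Theta=\sum_j\theta_jv_jv_j'$, we estimate $\tr(\Omega\Theta)$ by $\hat\theta(\Theta)=\sum_j\theta_j\hat q(v_j)$.

Without truncation, the mean of (\ref{run}) is a preconditioned gradient iteration for the equation $\Sigma z=u$. The noise in $z_k$ can have a large norm. Truncation keeps it spread over many directions, so that it hardly affects $u'z_k$. Since the sets $E_k$ come from earlier, independent runs, each run is linear given these sets.

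\begin{theorem}
Assume (B). The following limits hold in probability in Case I and almost surely in Case II.
\begin{enumerate}
\item[(i)] For nonrandom $\Theta\succeq0$ with $\Theta\neq0$, we have $\hat\theta(\Theta)/\tr(\Omega\Theta)\to1$.
\item[(ii)] For any orthonormal basis $v_1,\dots,v_p$ determined by the training sample,
\[
\|\Omega\|_F^{-2}\sum_{j=1}^p\big(\hat q(v_j)-v_j'\Omega v_j\big)^2\to0 .
\]
\end{enumerate}
\end{theorem}

Part (i) replaces the estimator $(1-p/n)\tr(S^{-1}\Theta)$ of BGP. Our bona fide shrinkage estimator is
\begin{equation}\label{bona}
\widehat\Pi=\sum_{j=1}^p\hat q(u_j)\,u_ju_j'+\frac{\hat\theta(\Pi_\perp)}{\|\Pi_\perp\|_F^2}\,\Pi_\perp .
\end{equation}
It is computable in polynomial time and uses none of $\omega_n$, $c^*$, $h_0$, $h_1$. Replacing its negative eigenvalues by zero can only reduce the loss.

\begin{theorem}
Assume (B), and let $\Pi_0$ be any nonrandom symmetric target.
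\begin{description}
\item[Case I.] If $c<c^*$, then for every sequence of positive definite matrices $\Sigma$,
\[
L(\widehat\Pi)=L(\Pi^*)+o_P(\|\Omega\|_F^2)\le\inf_{\Pi\in\mathcal C_{\rm I}}L(\Pi)+o_P(\|\Omega\|_F^2).
\]
\item[Case II.] If (A3) holds, then for every $c\in(0,\infty)$, almost surely,
\[
L(\widehat\Pi)=L(\Pi^*)+o(p)\le\inf_{\Pi\in\mathcal C_{\rm II}}L(\Pi)+o(p).
\]
\end{description}
\end{theorem}

\subsection{Sharpness of the critical ratio}

Call a centered vector $\tilde x$ with identity covariance \textit{equivalent} to $x$ if the two can be coupled so that
\[
\sup_{|v|=1}\E\big(v'(x-\tilde x)\big)^2\to0 .
\]
Equivalence preserves (B). It also preserves $c^*$, because it implies $\E|x-\tilde x|^2=o(p)$. Thus for $c<c^*$ Theorem 4.2 applies to every vector equivalent to $x$. Above $c^*$ this fails for all estimators.

\begin{theorem}
Assume (B) and $c>c^*$. There are $\gamma>0$, a subsequence of sample sizes, and $\tilde x$ equivalent to $x$ with the following property. Let $\widetilde\Pi$ be any estimator based on $n$ copies of $\Sigma^{1/2}\tilde x$; it may depend on the law of $\tilde x$. Then there are positive definite matrices $\Sigma$ such that, along the subsequence,
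\[
\min_\beta L(\beta I)\le(1-\gamma)\|\Omega\|_F^2\qquad\text{and}\qquad L(\widetilde\Pi)/\|\Omega\|_F^2\to1\ \text{ in probability}.
\]
\end{theorem}

For these matrices $\widetilde\Pi$ is no better than the zero matrix, whereas the linear oracle with the identity target removes a fixed fraction of the loss.

\section{Summary}

Attaining the Frobenius shrinkage oracle for the precision matrix requires neither independent components, nor fourth moments, nor a limiting spectrum. Under (B), it is possible for all covariance matrices when $c<c^*$, and impossible in the sense of Theorem 4.3 when $c>c^*$. With a bounded spectrum it is possible for every $c$.

Two limitations should be stated. The boundary $c=c^*$ without (A3) is not settled. Also, our error bounds decay no faster than a power of $1/\log n$, and the tuning constants were chosen for the proofs. We make no claim about finite-sample performance.

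\section{Appendix}

Inequalities below are asserted for all large $n$. For any event $A$, unit vector $v$ and $t>0$,
\begin{equation}\label{ui}
\E[(v'x)^2\one_A]\le t^2\Prob(A)+\omega_n(t).
\end{equation}
For symmetric $A,B$ with eigenpairs $(a_i,\phi_i)$ and $(b_j,\chi_j)$, we have $\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2(\phi_i'\chi_j)^2$. Hence
\begin{equation}\label{lip}
\|f(A)-f(B)\|_F\le\Lip(f)\|A-B\|_F .
\end{equation}
If $0\preceq X\preceq\lambda I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{frob}
\|\Omega^{1/2}X\Omega^{1/2}\|_F^2\le\tr(\Omega^2X^2)\le\lambda\tr(\Omega^2X).
\end{equation}
We also use three standard inequalities (Boucheron et al.\ (2013), Chapters 3, 6 and 11). Let $Z$ be a function of $r$ independent variables.
\begin{itemize}
\item \textit{Efron--Stein.} $\Var Z\le\sum_j\E(Z-Z_j)^2$ if $Z_j$ does not depend on the $j$th variable.
\item \textit{Bounded differences.} If changing one variable changes $Z$ by at most $1$, then $\Prob(Z\ge\E Z+t)\le e^{-2t^2/r}$.
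\item \textit{Symmetrization and contraction.} For $1$-Lipschitz $\psi$ with $\psi(0)=0$, a bounded set $V$ and independent random signs $s_j$,
\[
\E\sup_{v\in V}\sum_{j\le r}\big(\E\psi(v'x)-\psi(v'x_j)\big)\le2\,\E\sup_{v\in V}\sum_{j\le r}s_jv'x_j .
\]
\end{itemize}

\noindent\textbf{Proof of Proposition 2.1.}
By truncating and centering the components, write $z=z^{(1)}+z^{(2)}$, where $z^{(1)}$ has bounded centered i.i.d.\ components and those of $z^{(2)}$ have variance at most $\eps^2$. For unit $v$, the variable $v'z^{(1)}$ has a bounded fourth moment and $\E(v'z^{(2)})^2\le\eps^2$. So $z$ satisfies (B). Multiplying $z$, or a block of $z$, by $\xi$ preserves (B), since $|\xi\zeta|>t$ forces $|\xi|>\sqrt t$ or $|\zeta|>\sqrt t$.

For $0\preceq A\preceq I$, the quadratic form of $A$ in $z^{(1)}$ has variance $O(p)$ and differs from $z'Az$ by $O(\eps p)$ in $L^1$. As $\eps$ is arbitrary,
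\begin{equation}\label{qf}
\sup_{0\preceq A\preceq I}\E|z'Az-\tr A|=o(p).
\end{equation}

(i) For $\rank P\ge\gamma p$, (\ref{qf}) gives $\Prob(|Px|^2>\eps p)\ge\Prob(\xi^2>2\eps/\gamma)-o(1)$, uniformly in $P$. Hence $c^*\ge\Prob(\xi\ne0)$, and $P=I$ gives equality.

(ii) The identity and the projection onto the last block give the upper bound. By (\ref{qf}), for small $\eps$ the numerator in (\ref{cstar}) is at least $\rho-o(1)$. It is $1-o(1)$ if $\rank P\ge(a+\gamma)p$, because the first diagonal block of $P$ then has trace at least $\gamma p$. The ratio is thus at least $\min(1,\rho/(a+\gamma))-o(1)$. Let $\gamma\downarrow0$.

(iii) If $\rank P\ge\gamma p$ and $|Px|^2\le\eps p$, then at least half of the coordinates of $Px$ in an orthonormal basis of the range of $P$ have squares at most $2\eps/\gamma$. By Markov's inequality this has probability at most $2\sup_{|v|=1}\Prob((v'x)^2\le2\eps/\gamma)$. \qed

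\medskip
\noindent\textbf{Proof of Theorem 3.1(i).}
Fix $c'\in(c,c^*)$ and $\kappa>0$ with $(1-2\kappa)c'/c>1+\kappa$. Put
\[
n_1=\lfloor(1-2\kappa)n\rfloor,\qquad a_i=x_i/\sqrt n,\qquad W_1=\sum_{i\le n_1}a_ia_i' .
\]
Note that $p\le n$. For fixed $\theta\in(0,1)$ let $G=(W_1+\theta I)^{-1}$. Let $G_1$ be the same matrix without observation $1$, and $\bar G=\E G_1$.

\textit{Step 1: an inequality for $\bar G$.} Let $v$ be a unit vector, and let $G_{1j}$ omit observation $j$ as well. By the Sherman--Morrison formula,
\[
0\le v'(G_{1j}-G_1)v\le\min\big\{(a_j'G_{1j}v)^2,\ \theta^{-1}\big\}.
\]
The vector $G_{1j}v$ is independent of $a_j$ and has norm at most $\theta^{-1}$. The Efron--Stein inequality yields, for every $t$,
\[
\Var(v'G_1v)\le\theta^{-4}n\sup_{|w|=1}\E\min\{(w'x)^2/n,1\}^2\le\theta^{-4}\big(t^4/n+\omega_n(t)\big).
\]
By (B) and polarization, $\Var(v'G_1w)\to0$ uniformly over unit vectors $v,w$.

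Write $a=a_1$. This vector is independent of $G_1$, and $\E|a|^2\le1$. Hence for nonrandom projections $P$, both $a'P(G_1-\bar G)a$ and $a'(G_1-\bar G)a$ tend to zero in probability. Since $GW_1=I-\theta G\preceq I$, the leave-one-out identity used by Silverstein (1995) gives
\begin{equation}\label{loo}
\rank P\ge\E\tr(PGW_1)=n_1\E\frac{a'PG_1a}{1+a'G_1a}=n_1\E\frac{a'P\bar Ga}{1+a'\bar Ga}+o(n).
\end{equation}
The last step is justified because both fractions are bounded in absolute value by $\theta^{-1/2}|a|$, and so are uniformly integrable.

\textit{Step 2: $W_1$ has few small eigenvalues.} Fix $\gamma\in(0,1)$. By (\ref{cstar}) there is $\eps>0$ such that
\begin{equation}\label{hall}
\Prob(|Px|^2>\eps p)\ge c'\rank P/p\qquad\text{whenever }\rank P\ge\gamma p .
\end{equation}
Choose an integer $J>1+3/(\kappa\gamma\eps c^2)$ and set $\theta=\gamma J^{-J}$. Let $\nu$ be the number of eigenvalues of $W_1$ that are at most $\theta$. We claim that $\E\nu\le4\gamma p$ for large $n$.

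Suppose this fails along a subsequence. Since $G_1\succeq G$, we have $\theta\tr\bar G\ge\E\nu/2>2\gamma p$. As $\theta\bar G\preceq I$, at least $\gamma p$ eigenvalues of $\bar G$ exceed $\gamma/\theta=J^J$. For some $t\in\{J,J^2,\dots,J^J\}$, the interval $(t/J,t]$ contains at most $p/J$ eigenvalues of $\bar G$. Let $P$ and $P_1$ be the spectral projections of $\bar G$ for $(t,\infty)$ and $(t/J,t]$. Then $\rank P\ge\gamma p$.

Write $1+a'\bar Ga=s+s_1$ with $s=a'P\bar Ga$. We have
\[
s\ge t|Pa|^2,\qquad 1\le s_1\le1+t|P_1a|^2+(t/J)|a|^2,\qquad\E s_1\le3t/J .
\]
On the event $|Px_1|^2>\eps p$ it follows that $s/(s+s_1)\ge1-s_1n/(t\eps p)$. The fraction is always nonnegative. From (\ref{loo}), (\ref{hall}) and $n_1c'/p\ge1+\kappa$ we obtain
\[
\rank P\ge(1+\kappa)\rank P-\frac{3n^2}{J\eps p}-o(n).
\]
This forces $\kappa\gamma c\le3/(J\eps c)$, contrary to the choice of $J$. The claim is proved.

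By interlacing, replacing one observation changes $\nu$ by at most one. So $\nu\le5\gamma p$ outside an event of exponentially small probability.

\textit{Step 3: further observations remove the small eigenvalues.} We use the small-ball method of Koltchinskii and Mendelson (2015) on a restricted set of directions. Let $\psi(s)=\min(|s|,1)$. By (B), choose $t_0\ge1$ with $\omega_n(t_0)\le1/2$. Then $\E\psi(v'x)\ge\mu:=1/(2t_0^2)$ for all unit $v$. The training sample contains $r=\lfloor\kappa n\rfloor$ observations not used in $W_1$. Apply Step 2 with $\gamma$ so small that $8\sqrt{\gamma p/r}\le\mu/4$.

Condition on $W_1$, with $\nu\le5\gamma p$. Let $P_\nu$ be its spectral projection for $[0,\theta]$, and let $V$ be the set of unit vectors with $|(I-P_\nu)v|^2\le\gamma$. Unit vectors outside $V$ satisfy $v'W_1v\ge\gamma\theta$. For the $r$ new observations,
\[
\E\sup_{v\in V}\sum_js_jv'x_j\le\E\Big|P_\nu\sum_js_jx_j\Big|+\sqrt\gamma\,\E\Big|\sum_js_jx_j\Big|\le\sqrt{r\nu}+\sqrt{\gamma rp}\le4\sqrt{\gamma rp}.
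\]
Symmetrization, contraction and bounded differences now give $\inf_{v\in V}\sum_j\psi(v'x_j)\ge r\mu/2$ with probability at least $1-e^{-r\mu^2/8}$. On this event, $n^{-1}\sum_j(v'x_j)^2\ge r\mu^2/(4n)$ for all $v\in V$.

Thus the smallest eigenvalue of $W_0=\Sigma^{-1/2}S_0\Sigma^{-1/2}$ is at least a positive constant, outside an event of exponentially small probability. \qed

\medskip
\noindent\textbf{Proof of Theorem 3.1(ii).}
Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$, and condition on a training sample with $W_0\succeq\delta I$. The matrix $X=W_0^{-1}-W^{-1}$ satisfies $0\preceq X\preceq\delta^{-1}I$ and $X\preceq W_0^{-1}(W-W_0)W_0^{-1}$. Its conditional mean is therefore at most $(m/n)\delta^{-2}I$. By (\ref{frob}),
\[
\|S_0^{-1}-S^{-1}\|_F=O_P(\ell^{-1}\|\Omega\|_F).
\]
By (\ref{lip}), each $f(S^{-1})+\beta\Pi_0\in\mathcal C_{\rm I}$ is within $O_P(\ell^{-1/2}\|\Omega\|_F)$ of $f(S_0^{-1})+\beta\Pi_0\in\mathcal L$, uniformly in $f$ and $\beta$. Hence $L(\Pi^*)^{1/2}\le\inf_{\mathcal C_{\rm I}}L^{1/2}+o_P(\|\Omega\|_F)$. Square this inequality and use $\inf_{\mathcal C_{\rm I}}L\le L(0)=\|\Omega\|_F^2$. \qed

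\medskip
\noindent\textbf{Proof of Theorem 3.2.}
For $t>0$, the matrix $t(S_0+tI)^{-1}-t(S+tI)^{-1}$ has rank at most $m$ and lies between $0$ and $I$. Its Frobenius norm is thus at most $\sqrt m$. Letting $t\downarrow0$ gives $\|P_{S_0}-P_S\|_F\le\sqrt m$. By (\ref{lip}), every member of (\ref{fam1}) is within $2\sqrt{\ell m}$ of $\mathcal L$.

For (\ref{fam2}), put $H=\sqrt\ell+1/h_0$, so that $\|\Omega-\beta\Pi_0\|_2\le H$. Clipping the eigenvalues of $\alpha S^+$ to $[-H,H]$ is the Frobenius projection onto the convex set $\{A:\|A\|_2\le H\}$. It therefore does not increase the loss. For $\alpha\ne0$ and $t=|\alpha|/H$, the clipped matrix equals
\[
\operatorname{sign}(\alpha)\,H\big[\varphi\big(t(S+tI)^{-1}\big)-P_S\big],
\]
where $\varphi(s)=s/(1-s)$ on $[0,1/2]$ and $\varphi(s)=1$ on $[1/2,1]$. As $\varphi$ is $4$-Lipschitz, replacing $S$ by $S_0$ changes this matrix by at most $5H\sqrt m$ in Frobenius norm.

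Both errors are $o(\sqrt p)=o(\|\Omega\|_F)$. The first assertion follows as in the preceding proof.

For the second, the minimizer has loss at most $\|\Omega\|_F^2$. Compressing to the kernel of $S$, which has dimension at least $p-n$, gives
\[
|\beta|\lambda_{\min}(\Pi_0)\sqrt{p-n}\le\|\beta P_S\Pi_0P_S\|_F\le2\|\Omega\|_F\le2\sqrt p/h_0 .
\]
Hence $\|\beta\Pi_0\|_2$ is bounded. \qed

\medskip
The next lemma is the basis of Section 4. Put $\Delta=\Omega-(\Sigma+M/T)^{-1}\succeq0$.

\begin{lemma}
Assume (B) and fix $\delta\in(0,1]$. There is a nonrandom sequence $\eps_n\to0$ with the following property. Condition on a training sample for which $M\succeq\delta\Sigma$, fix $u\neq0$, and put $q=u'\Omega u$. For all $n$ beyond a threshold that depends neither on the training sample nor on $u$, with conditional probability at least $1-n^{-4}$,
\[
|\hat q(u)-q|\le\eps_nq+2\sqrt{q\,u'\Delta u}.
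\]
\end{lemma}

\begin{proof}
The quantities $\hat q(u)$, $q$ and $u'\Delta u$ are unchanged when $(y,u,M)$ is replaced by $(Ay,Au,AMA')$ with $A$ invertible. They are also homogeneous of degree two in $u$. So we may assume that $M=I$, $|u|=1$ and $\Sigma\preceq\delta^{-1}I$. Then $q\ge\delta$. For large $n$ we have $\eta\le\delta/2$.

Put $\tau_k=\ell^{4k}$. Regard the sets $E_k$ as fixed, and let $\Sigma_k=\E[yy'\one\{y\in E_k\}]$ for a new observation $y$. Let $w_k$ be the mean of $z_k$ in a new run, and $V_k$ the spectral norm of its covariance matrix. Both depend only on $E_1,\dots,E_k$. We have $w_0=0$, $V_0=0$ and
\begin{equation}\label{mean}
w_{k+1}=w_k+\eta(u-\Sigma_{k+1}w_k).
\end{equation}
Since $\|I-\eta\Sigma_{k+1}\|_2\le1$, it follows that $|w_k|\le T$ for $k\le K$.

\textit{Step 1: accuracy of the medians.} Given the earlier stages, the $R$ runs of stage $k$ are i.i.d. For a fixed vector $y$, each result $z$ satisfies $|y'(z-w_k)|\le2|y|\sqrt{V_k}$ with probability at least $3/4$. By Hoeffding's inequality, the event
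\begin{equation}\label{bad}
|f_k(y)-y'w_k|>2|y|\sqrt{V_k}
\end{equation}
has probability at most $e^{-R/8}\le e^{-\ell^2/4}$.

Let $D_k$ be the set of $y$ for which (\ref{bad}) holds. By Fubini's theorem and Markov's inequality, with probability at least $1-2Ke^{-\ell^2/8}\ge1-n^{-4}$ we have
\begin{equation}\label{good}
u\notin D_k\quad\text{and}\quad\Prob(y\in D_k)\le e^{-\ell^2/8}\qquad\text{for all }k<K .
\end{equation}
Fix an outcome of the stages satisfying (\ref{good}). From now on, probabilities and expectations refer to new observations.

\textit{Step 2: the noise.} We prove by induction that
\begin{equation}\label{var}
n\ell V_k\le\tau_{k+1}^2/16 .
\end{equation}
This holds for $k=0$. Suppose it holds for some $k<K$. Then
\begin{equation}\label{close}
|f_k(y)-y'w_k|\le\tau_{k+1}/2\qquad\text{if }|y|^2\le n\ell\text{ and }y\notin D_k .
\end{equation}
Consequently $|y'w_k|\le3\tau_{k+1}/2$ on $E_{k+1}\setminus D_k$.

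The vector $z_{k+1}-w_{k+1}$ is the sum of $(I-\eta\Sigma_{k+1})(z_k-w_k)$ and a block average that is centered given $z_k$. The two terms are uncorrelated, so
\[
V_{k+1}\le V_k+\frac{\eta^2}b\Big\|\E\Big[yy'\big((y'w_k)^2+n\ell V_k\big)\one\{y\in E_{k+1}\}\Big]\Big\|_2 .
\]
Treating $E_{k+1}\cap D_k$ separately, we bound the norm by
\[
\Big(\frac94+\frac1{16}\Big)\frac{\tau_{k+1}^2}\delta+(n\ell)^2T^2e^{-\ell^2/8}\le\frac{3\tau_{k+1}^2}\delta .
\]
As $n\ell/b\le2\ell^6$, we get $n\ell V_{k+1}\le(1/16+6\ell^6/\delta)\tau_{k+1}^2\le\tau_{k+2}^2/16$. This proves (\ref{var}).

Since $\tau_K=n^{o(1)}$ and $q\ge\delta$, (\ref{good}) and (\ref{var}) give
\begin{equation}\label{noise}
|f_k(u)-u'w_k|\le2\sqrt{V_k}\le n^{-1/3}q,\qquad k<K .
\end{equation}

\textit{Step 3: the truncation.} By (\ref{sets}) and (\ref{close}),
\begin{align*}
\Prob(y\notin E_{k+1})&\le\Prob(|y|^2>n\ell)+\Prob(y\in D_k)+\Prob(|y'w_k|>\tau_{k+1}/2)\\
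&\le\frac p{\delta n\ell}+e^{-\ell^2/8}+\frac{4T^2}{\delta\ell^8}.
\end{align*}
The right-hand side tends to zero. By (\ref{ui}) and (B), there is a nonrandom $\zeta=\zeta_n\to0$ such that $(1-\zeta)\Sigma\preceq\Sigma_k\preceq\Sigma$ for $1\le k\le K$.

\textit{Step 4: the mean.} Put $a=(\Sigma+I/T)^{-1}u$ and
\[
e=\Sigma^{-1/2}(u-\Sigma a),\qquad d_k=\Sigma^{-1/2}(u-\Sigma w_k),\qquad r_k=\Sigma^{-1/2}(u-\Sigma_{k+1}w_k).
\]
Direct expansion gives $|e|^2+|a|^2/T=u'\Delta u$. Step 3 gives $|r_k-d_k|\le\zeta|\Sigma^{1/2}w_k|\le\zeta(\sqrt q+|d_k|)$. Using (\ref{mean}), $\eta\Sigma\preceq I/2$ and $\zeta\le1/2$, we find
\begin{align*}
\frac{|w_{k+1}-a|^2-|w_k-a|^2}\eta&=2(e-d_k)'r_k+\eta\,r_k'\Sigma r_k\\
&\le2|e|^2+|r_k|^2-2d_k'r_k\\
&=2|e|^2+|r_k-d_k|^2-|d_k|^2\ \le\ 2|e|^2+2\zeta^2q-\tfrac12|d_k|^2 .
\end{align*}
Summing over $k<K$ yields
\[
\frac1K\sum_{k<K}|d_k|^2\le4|e|^2+4\zeta^2q+\frac{2|a|^2}T\le4u'\Delta u+4\zeta^2q .
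\]
Finally, $|u'w_k-q|\le\sqrt q\,|d_k|$. Together with (\ref{noise}), this proves the lemma with $\eps_n=2\zeta_n+n^{-1/3}$.
\end{proof}

\noindent\textbf{Proof of Theorem 4.1.}
The condition $M\succeq\delta\Sigma$ holds in Case I with probability tending to one, by Theorem 3.1(i). In Case II it holds with $\delta=\min(1,1/h_1)$. Apply Lemma 6.1 to the $p$ vectors concerned and use the Cauchy--Schwarz inequality. With conditional probability at least $1-pn^{-4}$ we obtain, in (i) and (ii) respectively,
\begin{align*}
|\hat\theta(\Theta)-\tr(\Omega\Theta)|&\le\eps_n\tr(\Omega\Theta)+2\sqrt{\tr(\Omega\Theta)\tr(\Delta\Theta)},\\
\sum_j\big(\hat q(v_j)-v_j'\Omega v_j\big)^2&\le2\eps_n^2\|\Omega\|_F^2+8\|\Omega\|_F\|\Delta\|_F .
\end{align*}
Let $N=\Sigma^{-1/2}M\Sigma^{-1/2}$. Then $\Delta=\Omega^{1/2}X\Omega^{1/2}$ with $X=I-(I+N/T)^{-1}$, and we have $0\preceq X\preceq I$ and $X\preceq N/T$.

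In Case I, $\E N\preceq I$. Hence $\tr(\Delta\Theta)=O_P(\tr(\Omega\Theta)/T)$ and, by (\ref{frob}), $\|\Delta\|_F^2=O_P(\|\Omega\|_F^2/T)$. Since $T\to\infty$, both limits follow.

In Case II, $X\preceq I/(h_0T)$, so the same bounds hold with nonrandom constants. As $\sum_npn^{-4}<\infty$, the Borel--Cantelli lemma gives almost sure convergence. \qed

\medskip
\noindent\textbf{Proof of Theorem 4.2.}
The oracle $\Pi^*$ is the orthogonal projection of $\Omega$ onto $\mathcal L$, and $\widehat\Pi\in\mathcal L$. Let $v_1,\dots,v_p$ be the eigenvectors of $\Pi_\perp$ used in $\hat\theta(\Pi_\perp)$. By Pythagoras' theorem and the Cauchy--Schwarz inequality,
\[
L(\widehat\Pi)-L(\Pi^*)=\|\widehat\Pi-\Pi^*\|_F^2\le\sum_j\big(\hat q(u_j)-u_j'\Omega u_j\big)^2+\sum_j\big(\hat q(v_j)-v_j'\Omega v_j\big)^2 .
\]
Both bases are determined by the training sample. Apply Theorem 4.1(ii), and then Theorem 3.1(ii) or Theorem 3.2. Under (A3), $\|\Omega\|_F^2$ is of order $p$. \qed

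\medskip
For the lower bound we need a known continuity property of image measures (cf.\ Davydov et al.\ (1998)). We include its short proof.

\begin{lemma}
Let $Z$ have a density on a smooth manifold. Let $\Phi_t(z)\in\R^N$ be smooth in $(t,z)$, and suppose that the derivative of $\Phi_0$ at $Z$ is almost surely onto. Then the law of $\Phi_t(Z)$ converges in total variation to that of $\Phi_0(Z)$ as $t\to0$.
\end{lemma}

\begin{proof}
Approximate the density in $L^1$ and use a partition of unity. We may then assume that the density is continuous and supported in a small coordinate ball, on a neighborhood of which $\Phi_0$, completed by suitable coordinates of $z$, is a diffeomorphism. For small $t$, the same completion of $\Phi_t$ is a diffeomorphism on the ball. By the change of variables formula, the densities of the completed images converge pointwise. Scheff\'e's lemma gives convergence in total variation, which passes to marginals.
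\end{proof}

\noindent\textbf{Proof of Theorem 4.3.}
Fix $c'\in(c^*,c)$. By (\ref{cstar}) and a diagonal argument, there are $\gamma_1>0$, a subsequence, numbers $\eps_n\to0$ and projections $P$ of rank $d\ge\gamma_1p$ such that the event $A=\{|Px|^2>\eps_np\}$ satisfies $\Prob(A)\le c'd/p$. We work along this subsequence, and put $\tilde x=x$ for all other $n$.

\textit{Step 1: the equivalent vector.} The matrix $\E[Pxx'P\one_{A^c}]$ has trace at most $\eps_np$. So the range of $P$ has a subspace $V$, of dimension $d_1\ge d-\sqrt{\eps_n}\,p$, such that $\E[(v'x)^2\one_{A^c}]\le\sqrt{\eps_n}$ for all unit $v\in V$. By (\ref{ui}) and (B), $\Prob(A)$ is then bounded away from zero.

Let $P_V$ be the projection onto $V$ and $g$ an independent standard normal vector. Define
\[
\bar x=x-P_Vx\,\one_{A^c}+(\mu+g/n)\one_A,\qquad\mu=\E[P_Vx\,\one_{A^c}]/\Prob(A).
\]
Then $\E\bar x=0$ and $|\mu|\to0$. For unit $v$ we have $\E(v'(x-\bar x))^2\le\sqrt{\eps_n}+|\mu|^2+n^{-2}$. Hence $C=\E\bar x\bar x'$ satisfies $\|C-I\|_2\to0$, and $\tilde x=C^{-1/2}\bar x$ is equivalent to $x$. On $A^c$, the vector $\tilde x$ is orthogonal to the $d_1$-dimensional subspace $U=C^{1/2}V$. Given $A$, it has a density on $\R^p$.

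Put $\gamma=\gamma_1(1-c'/c)/2$ and $s=\lceil\gamma p\rceil$. The number $k$ of observations for which $A$ occurs is binomial with mean at most $(c'/c+o(1))d$. Therefore
\[
\pi_n:=\Prob(k>d_1-s)\to0 .
\]

\textit{Step 2: the covariance matrices.} Let $Q$ be the projection onto a uniformly distributed $s$-dimensional subspace of $U$, independent of the vectors $\tilde x_i$. For $t\in(0,1)$ put $\Sigma_t^{1/2}=I-(1-t)Q$. The matrix $\Omega_t=\Sigma_t^{-1}$ has $s$ eigenvalues equal to $t^{-2}$ and $p-s$ equal to one. Thus $(\tr\Omega_t)^2\ge s\|\Omega_t\|_F^2$, and
\[
\min_\beta\|\beta I-\Omega_t\|_F^2=\|\Omega_t\|_F^2-(\tr\Omega_t)^2/p\le(1-\gamma)\|\Omega_t\|_F^2 .
\]
The norm $\|\Omega_t\|_F$ does not depend on $Q$ and tends to infinity as $t\downarrow0$.

\textit{Step 3: the data do not reveal $t$.} Fix $n$. Condition on the set of indices for which $A$ occurs, and suppose that $k\le d_1-s$. The other observations do not depend on $(t,Q)$. The $k$ remaining ones form the matrix
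\[
\Phi_t(Q,X)=(I-(1-t)Q)X,
\]
where $X\in\R^{p\times k}$ has a density and is independent of $Q$.

We check that the derivative of $\Phi_0$ is almost surely onto. Variations of $X$ produce all matrices with columns in the range of $I-Q$. The tangent vectors at $Q$ are $D+D'$, where $D$ is any matrix with $D=QD(P_U-Q)$. The component of the resulting variation of $\Phi_0$ in the range of $Q$ is $-D(P_U-Q)X$. Since $k\le d_1-s$, the matrix $(P_U-Q)X$ almost surely has rank $k$. So this component ranges over all matrices with columns in the range of $Q$.

By Lemma 6.2, the conditional law of the data, averaged over $Q$, converges in total variation as $t\downarrow0$. Under the limit law $\|\widetilde\Pi\|_F$ is a finite random variable. There are finitely many index sets, so
\[
\limsup_{t\downarrow0}\Prob\big(\|\widetilde\Pi\|_F\ge n^{-1}\|\Omega_t\|_F\big)\le\pi_n .
\]
Hence for each $n$ there are a value of $t$ and a fixed $Q$ for which this probability is at most $\pi_n+1/n$. For the corresponding matrices $\Sigma$, we have $\|\widetilde\Pi\|_F/\|\Omega\|_F\to0$ in probability. It follows that $L(\widetilde\Pi)/\|\Omega\|_F^2\to1$ in probability. \qed

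\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abadir, K.M., Distaso, W. and \v{Z}ike\v{s}, F. (2014). Design-free estimation of variance matrices. \textit{J. Econometrics} 181.

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. \textit{J. Mach. Learn. Res.} 18.

Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

Bodnar, T., Gupta, A.K. and Parolya, N. (2013). Optimal linear shrinkage estimator for large dimensional precision matrix. arXiv:1308.0931.

Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

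Chang, W. and Kuchibhotla, A.K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Davydov, Yu.A., Lifshits, M.A. and Smorodina, N.V. (1998). \textit{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. \textit{Ann. Statist.} 38.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Kent, J.T. and Tyler, D.E. (1991). Redescending M-estimates of multivariate location and scatter. \textit{Ann. Statist.} 19.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \textit{Int. Math. Res. Not.}; arXiv:1312.3580.

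Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. \textit{Ann. Statist.} 44.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \textit{J. Multivariate Anal.} 88.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. \textit{Ann. Statist.} 40.

Nemirovsky, A.S. and Yudin, D.B. (1983). \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Polyak, B.T. and Juditsky, A.B. (1992). Acceleration of stochastic approximation by averaging. \textit{SIAM J. Control Optim.} 30.

Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \textit{J. Multivariate Anal.} 55.

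Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d.\ entries. \textit{Adv. Math.} 284.

Wang, C., Pan, G., Tong, T. and Zhu, L. (2015). Shrinkage estimation of large dimensional precision matrix using random matrix theory. \textit{Statist. Sinica} 25.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.

\endgroup
\end{document}
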